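# Two-Thread Rely-Guarantee Proofs Are Polynomially Equivalent to Global Refinement Certificates for Finite-State Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much can be proved compositionally without state explosion. We measure a stepwise rely-guarantee refinement proof between finite-state shared-variable programs by the total size of the explicit state spaces that its local checks inspect. Intermediate programs may have auxiliary variables and threads. We show that proofs with at most two threads per component are polynomially equivalent to global certificates, that is, weak simulations with history variables and ranking functions, given by Boolean circuits and verified in Extended Frege. Hence SAT-certified invariants, OBDD invariants and symmetry-reduced state spaces all compile into compositional proofs in polynomial time. On programs encoding CNF formulas, compositional proofs have exactly the strength of the quantified propositional calculus $G_1$. The number two is optimal: with one thread per component, some of these programs need exponentially larger proofs.

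## 1 Introduction

The number of configurations of a concurrent program can be exponential in its number of threads. Rely-guarantee reasoning [16] avoids enumerating them by checking each component against a summary of the others. Zhang et al. [30] automate this idea for refinement. Their weak simulations are preserved by parallel composition and can be chained, so a refinement can be proved by a sequence of steps that each consist of local checks.

Soundness and completeness do not tell us whether such proofs are small. Classical completeness arguments copy local states or histories into shared auxiliary variables, which puts the global state space back into every check. Global methods, in contrast, can describe exponentially many configurations by one small circuit. Lamport [23] has argued that decomposition mostly makes proofs harder. How much harder can it make them?

In this paper, we answer this question for finite-state programs. We charge a compositional proof for every state of every component, including all values of auxiliary variables. A proof of polynomial size can therefore share only logarithmically many bits. Our study has two directions.

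The first direction compares compositional and global proofs. A global certificate may use arbitrary circuits over all threads. It may answer a step of one thread by exponentially many steps of other threads. We show that it can nevertheless be compiled, in polynomial time, into explicit-state rely-guarantee checks of at most two threads each. The intermediate programs contain auxiliary threads, which the checks themselves introduce and remove. A converse translation also runs in polynomial time.

The second direction locates compositional reasoning among propositional proof systems and identifies its limits.

We make four contributions. First, we prove the equivalence above (Theorem 2). Second, we show that on programs encoding CNF formulas, compositional proofs are polynomially equivalent to $G_1$, a system conjectured to be stronger than Extended Frege (Theorem 3). Third, we deduce that short compositional proofs cannot always be found efficiently unless RSA is insecure (Corollary 2). Fourth, we separate one-thread components from two-thread components exponentially and unconditionally (Theorem 4).

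## 2 Related Work

*Compositional Refinement.* Our steps follow the rule of [30], which builds on RGSim [24]. As in [30], a parallel composition of threads can itself serve as a component. Layered proofs that introduce and hide variables are used in CIVL [14]. The cost measure is that of explicit thread-modular model checking [9], and auxiliary variables go back to [27]. Invariants over a bounded number of threads are studied in [15]. The closest work in purpose is [29], which converts interleaving-based safety proofs into Owicki-Gries proofs with synthesized ghost variables and demonstrates compactness experimentally. We prove a worst-case polynomial bound, count explicit states, and treat refinement.

*Certificates.* Our global certificates combine ranked simulations [26, 13] with circuit certificates of the kind used in hardware model checking [31]. Extended resolution is used for model checking in [25]. Incremental safety proofs are converted into single invariants in [11], in the same spirit as the easier half of Theorem 2.

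*Proof Complexity.* Local calculi can have the strength of Extended Frege, as shown for the Hajós calculus [28]; see also [20] on chains of circuits. The connection between $G_1$ and local search is known [21, 5, 17, 10]. We use it in the way that [17] does for the dominance rule. Our lower bound uses monotone interpolation [18], which was applied to OBDD proofs in [2]. The new ingredient here is the construction of global proofs, and of exponentially long searches, from polynomially many rely-guarantee steps.

## 3 Programs, Proofs and Certificates

### 3.1 Syntax and Semantics

**Definition 1.** *A program $P$ has a finite set $G$ of shared states, an initial state $g_0\in G$, and a nonempty finite set of threads. Thread $i$ has a finite set $L_i$ of local states, an initial state $l_i^0$, and transitions $(g,l)\xrightarrow{\sigma}(g',l')$ with $g,g'\in G$ and $l,l'\in L_i$. The size $|P|$ is the total number of shared states, local states and transitions.*

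We write $\sigma_e$ for the label of a transition $e$. The label $\tau$ is *silent* and all others are *visible*. A *configuration* $x$ consists of a shared state and a local state for each thread. Threads interleave, and $e(x)$ is the result of executing $e$ in $x$. Deleting a set $X$ of transitions gives the program $P\setminus X$.

We write $\overset{\sigma}{\Rightarrow}$ for a path labelled $\tau^*\sigma\tau^*$ if $\sigma$ is visible, and $\tau^*$ otherwise. A relation between configurations of $P$ and $Q$ is a *weak simulation* if, from related configurations, every $\xrightarrow{\sigma}$ in $P$ is matched by a $\overset{\sigma}{\Rightarrow}$ in $Q$ that restores the relation. We write $P\preceq Q$ if some weak simulation relates the initial configurations.

### 3.2 Compositional Proofs

A *component* is a nonempty set of threads. Its states are the pairs $(g,l)$, where $l$ lists the local states of its threads.

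**Definition 2.** *A step from $P$ to $\hat P$ partitions their threads into components $K_1,\dots,K_r$ and $\hat K_1,\dots,\hat K_r$, and gives relations $\theta_i$ between the states of $K_i$ and $\hat K_i$ such that:*

1. *Each $\theta_i$ relates the initial states.*
2. *If $(g,l)\,\theta_i\,(\hat g,\hat l)$ and $(g,l)\xrightarrow{\sigma}(g',l')$ in $K_i$, then $\hat K_i$ has a response $(\hat g,\hat l)\overset{\sigma}{\Rightarrow}(\hat g',\hat l')$ such that*

   a. *$(g',l')\,\theta_i\,(\hat g',\hat l')$, and*

   b. *for all $j\ne i$ and all $m,\hat m$, $(g,m)\,\theta_j\,(\hat g,\hat m)$ implies $(g',m)\,\theta_j\,(\hat g',\hat m)$.*

*Its size is $|P|+|\hat P|$ plus the number of states of all its components. A compositional proof of $P\preceq Q$ is a nonempty sequence of steps leading from $P$ to $Q$. Its size is the sum of their sizes, and its width is the largest number of threads in a component.*

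Condition 2.b says that the guarantee of one component respects the rely of every other. The conjunction of the $\theta_i$ is thus a weak simulation, and proofs are sound. They can be checked by graph search in time polynomial in their size. A *safety proof* for $P$ is a proof of $P\preceq Q$ for some $Q$ with no transition labelled by the distinguished action $\mathit{err}$.

Definition 2 is a semantic form of the rule in [30, Theorem 4]. Our constructions use only instances of that rule. Except in Lemma 3, they use *plain* steps, in which $\theta_i$ is the conjunction of a common relation $\iota$ on shared states and a relation on local states. For plain steps, 2.b follows from 2.a, and the location invariants and environments of [30] can be taken to be *true*.

### 3.3 Global Certificates

We encode each finite-valued quantity with one bit per value. A configuration thus has bits $[g]$ and $[i,l]$, and a transition of thread $i$ from $(g,l)$ is enabled iff $[g]\wedge[i,l]$. Statements about circuits carry the hypothesis that their inputs are well-formed encodings.

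EF denotes Extended Frege, which is polynomially equivalent to extended resolution [8, 19]. Gates of circuits are represented by extension variables. We use the standard polynomial-time constructions of EF proofs for substitution instances, replacement of equal inputs of a circuit, distinctions between polynomially many cases, and elementary facts about binary addition and comparison [19].

A *move* of $Q$ is one of its transitions or $\mathit{skip}$, which is silent, always enabled and has no effect. A certificate works with tuples $z=(a,x,y,h)$. Here $x$ and $y$ are configurations of $P$ and $Q$, $h$ is a bit string of fixed length, and $a$ is the action that $Q$ still owes ($\tau$ if none).

**Definition 3.** *A global certificate for $P\preceq Q$ has a string $h_0$ and circuits for an invariant $I(z)$, a rank $\rho(z)\in\mathbb N$ in binary, a move $F(z)$ of $Q$, and history updates $H(z)$ and $H_e(z)$, one for each transition $e$ of $P$. Put*

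$$\mathit{in}_e(z)=(\sigma_e,\,e(x),\,y,\,H_e(z)),\qquad \mathit{next}(z)=(a',\,x,\,f(y),\,H(z)),$$

*where $f=F(z)$, and $a'=\tau$ if $f$ is visible and $a'=a$ otherwise. The certificate also contains EF proofs of the following.*

- **C1.** *$I(z_0)$ and $\rho(z_0)=0$, where $z_0=(\tau,x_0,y_0,h_0)$ and $x_0,y_0$ are initial.*
- **C2.** *If $I(z)$ and $\rho(z)=0$, then $a=\tau$, and $I(\mathit{in}_e(z))$ for every $e$ enabled in $x$.*
- **C3.** *If $I(z)$ and $\rho(z)>0$, then $F(z)$ is enabled in $y$ and has label $\tau$ or $a$, $I(\mathit{next}(z))$ holds, and $\rho(\mathit{next}(z))<\rho(z)$.*

*Its size is the total length of $P$, $Q$, the circuits and the proofs.*

The pairs $(x,y)$ that occur in some $z$ with $I(z)$ and $\rho(z)=0$ form a weak simulation. Nothing in a certificate has to respect the division into threads.

*Example 1.* Let $n$ threads each increment a shared counter once, starting from 0. A thread that finds the value $n$ performs $\mathit{err}$ instead. A small circuit expresses the invariant that the counter equals the number of finished threads. The textbook modular proof adds a shared flag for each thread, and so has at least $2^n$ shared states.

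## 4 Equivalence of Compositional and Global Reasoning

### 4.1 Derived Rules

We begin with three ways of constructing steps.

**Lemma 1.** *Obtain $P'$ from $P$ by adding shared states and replacing a component $K$ by a component $K'$. Let $\lambda$ map the tuples of local states of $K$ to those of $K'$, preserving the initial tuple. Suppose that $(g,l)\xrightarrow{\sigma}(g',l')$ in $K$ implies $(g,\lambda l)\overset{\sigma}{\Rightarrow}(g',\lambda l')$ in $K'$. Then there is a step from $P$ to $P'$ of width $\max(|K|,|K'|)$.*

*Proof.* Take the plain step given by the identity on the old shared states, the graph of $\lambda$ on $K$, and the identity on each other thread. ∎

In particular, a step of width two can add or remove a thread that has no transitions. We add such a thread with one local state and call it the *driver*. Lemma 1 then gives three more steps of width two.

- *Detour.* Redirect a transition $e$ to a new shared state, from which a new path of driver transitions leads to its old shared target. Put the label $\sigma_e$ on any one of these transitions and make the others silent.
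- *Handover.* Replace a driver transition $g\xrightarrow{\sigma}g'$ by the transitions $(g,l)\xrightarrow{\sigma}(g',l)$, for all $l\in L_j$, of another thread $j$.
- *Doubling.* Replace a silent driver transition $p\to q$ by a silent driver transition $p'\to q'$ between new shared states. Add a thread with one bit $b$, initially 0, and silent transitions
$$p\xrightarrow{\,b:=1\,}p',\qquad q'\xrightarrow{\,b=1;\ b:=0\,}p',\qquad q'\xrightarrow{\,b=0\,}q.$$
The response to $p\to q$ traverses $p'\to q'$ twice and ends with $b=0$.

**Lemma 2.** *Let $P$ and $P'$ have the same number of threads. Let $\pi$ map the shared and local states of $P'$ to the corresponding ones of $P$, preserving initial states.*

1. *If every transition from $(\pi g,\pi l)$ is the image of a transition from $(g,l)$ with the same thread and label, there is a step of width one from $P$ to $P'$.*
2. *If every transition of $P'$ either maps to a transition with the same thread and label, or is silent with equal images of source and target, there is a step of width one from $P'$ to $P$.*

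*Proof.* Take the plain step given by the graph of $\pi$, in the appropriate direction. ∎

Part 1 adds shared and local auxiliary variables, and part 2 erases them.

These rules let us insert straight-line code. A *register* is a thread whose local state is one bit. An assignment $r:=\mathit{op}(r',r'')$ takes one transition of each of $r'$, $r''$ and $r$, and uses two shared scratch bits. To insert a sequence of assignments, we make a detour of the right length, hand its transitions over to the threads concerned, and add their effects by Lemma 2(1). The shared state records the position in the code, so nothing else interleaves with it.

The third rule deletes transitions. For a set $K$ of threads, a *$K$-run* is a sequence of transitions whose shared states form a path from $g_0$, and in which the local states of each $i\in K$ form a path from $l_i^0$. Threads outside $K$ may use any local state at any time.

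**Lemma 3.** *If no transition in $X$ occurs in a $K$-run of $P$, then a proof of $P\preceq P\setminus X$ of width one can be computed in time $|P|^{O(|K|+1)}$.*

*Proof.* By Lemma 2(1), add for each $i\in K$ a shared copy $m_i$ of its local state, updated by thread $i$. Compute by graph search the set $R$ of pairs $(g,m)$ at which $K$-runs end. For a second step, to $P\setminus X$, let $\theta_i$ relate $((g,m),l)$ to $(g,l)$ when $(g,m)\in R$ and either $i\notin K$ or $m_i=l$.

A transition from such a state extends a $K$-run. It therefore stays in $R$ and is not in $X$, so it can be copied. Condition 2.b holds because no thread changes another thread's copy. ∎

In the terms of [30], thread $i\in K$ here has the location invariant $m_i=l$ and an environment that leaves $m_i$ unchanged.

### 4.2 Compiling Invariants

We next eliminate a global invariant. The idea is to keep every wire of the invariant, and of its EF proof, in a separate register. Each fact about these wires follows from boundedly many others, so Lemma 3 can establish the facts one at a time.

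**Theorem 1.** *Let $M$ be a program, $X$ a set of its transitions, and $J$ a circuit that holds in the initial configuration. Suppose we are given, for each transition $e$, an EF proof that*

- *$J(u)$ and enabledness of $e$ in $u$ imply $J(e(u))$, if $e\notin X$;*
- *$J(u)$ implies that $e$ is disabled in $u$, if $e\in X$.*

*Then a proof of $M\preceq M\setminus X$ of width at most two can be computed in polynomial time.*

*Proof.* We conjoin well-formedness to $J$, so that the EF proofs need no side hypothesis.

*Normal form.* Build a circuit $C$ of fan-in at most two with inputs $u$, as follows.

- It contains a copy of $J$ with output $o$. The wires of this copy, including the inputs, are the *main wires*.
- For each $e$ and each main wire $w$, it has a new wire $w^e$ carrying the value of $w$ on input $e(u)$. If $w$ is an input, $w^e$ is a constant or a copy of $w$. Otherwise it is the same gate applied to the corresponding new wires.
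- It has a wire for each extension variable and each subformula in the EF proofs. Any remaining variables of the proofs are set to 0.

Read a proof line as the constraint that its wire is 1. Frege rules are finitely many fixed schemes, so each line follows from its premises and boundedly many gate equations. For an absolute constant $c$, we obtain a list $\Psi$ of constraints on at most $c$ wires each, in this order:

- (A) each input wire equals the corresponding bit of the current configuration;
- (B) $o=1$;
- (C) the gate equations of $C$;
- (D) constraints that each follow logically from at most $c$ earlier ones.

For each transition $e$ of thread $i$ from $(g,l)$, part (D) includes the constraint $\psi_e$ given by

$$o\wedge[g]\wedge[i,l]\to o^e\quad(e\notin X),\qquad \neg(o\wedge[g]\wedge[i,l])\quad(e\in X).$$

*Instrumentation.* Add a register for each wire, initialized to its value on the initial configuration. Then all of $\Psi$ holds initially. Add a shared bit $\mathit{fail}$, initially 0. After each transition $e$ of $M$, insert the following silent routine.

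```
1  for each main wire w:  w := w^e
2  evaluate all other gates of C, in topological order
3  for each φ in Ψ, in order:  if φ is false then fail := 1
```

A test of type (A) also reads a thread of $M$ or the shared state of $M$, which during the routine is the target of $e$. The routine needs a bounded number of scratch bits. By Section 4.1, inserting it takes a proof of polynomial size.

*No test fails first.* Fix $e$ and $\varphi\in\Psi$. We find a set $K$ of bounded size such that no $K$-run changes $\mathit{fail}$ from 0 to 1 at the test of $\varphi$ after $e$.

Call a constraint *tracked* if all threads read by its test are in $K$. Consider a $K$-run that reaches the test of $\varphi$ with $\mathit{fail}=0$. Every tracked constraint held just before $e$, either initially or because the previous routine tested it. Every tracked constraint preceding $\varphi$ holds now, because the current routine tested it. We choose $K$ to track $\varphi$ and the constraints named in the relevant case below.

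- *Type (A), for an input $w$.* Track the equation of $w^e$. If $e$ overwrites this bit, then $w^e$ held the constant that $e$ writes. Otherwise $w^e$ equalled $w$, which equalled the bit, and $e$ did not change the bit. In both cases line 1 makes $\varphi$ true.
- *Type (B).* Track $\psi_e$ and the type (A) constraints for $[g]$ and $[i,l]$. Since $e$ was taken, the registers $o$, $[g]$ and $[i,l]$ were all 1. By $\psi_e$, we have $e\notin X$ and $o^e$ was 1. Line 1 copies this value to $o$.
- *Type (C), for a main gate.* Track the equation of its copy with superscript $e$. That equation held before $e$, and line 1 copies all its wires.
- *Type (C), for another gate.* Line 2 evaluates the gate after its operands have received their final values.
- *Type (D).* Track its at most $c$ premises. They hold now and imply $\varphi$.

In each case $\varphi$ holds and its test passes. Applying Lemma 3 once for each pair $(e,\varphi)$, we delete all transitions that change $\mathit{fail}$ from 0 to 1. Deleting transitions creates no new $K$-runs, so the order does not matter.

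*Erasure.* Now $\mathit{fail}=0$ throughout every $K$-run, for every $K$. For $e\in X$, the argument for type (B) shows that no $K$-run takes $e$, for a bounded $K$. We delete these transitions by Lemma 3.

Finally we apply Lemma 2(2). We erase the auxiliary variables, map each position of the routine for $e$ to the shared target of $e$, and map each added thread to a one-state thread without transitions. Lemma 1 removes those threads and leaves $M\setminus X$. ∎

### 4.3 Compiling Simulations

We can now prove the main result.

**Theorem 2.** *For finite-state programs $P$ and $Q$, there are polynomial-time translations*

1. *from global certificates for $P\preceq Q$ to compositional proofs of width at most two, and*
2. *from compositional proofs of $P\preceq Q$, of any width, to global certificates.*

For part 1, we attach to $P$ an interpreter for the certificate, let it drive a copy of $Q$, and erase everything except that copy. The interpreter may need exponentially many iterations, which we create by repeated doubling. A visible action has to end up on a transition of $Q$, so we place it between two loops from the start.

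*Proof of part 1.* Let $\rho$ have $d\ge1$ output bits, so $\rho<2^d$.

*The interpreter.* We keep $z$ in registers, initialized to $z_0$, and a move $f$ of $Q$ in the shared state. Each transition $e$ of $P$ becomes silent and is followed by this routine, where $\sigma=\sigma_e$.

```
z := in_e(z)
repeat 2^d times:  Block(τ)
Block(σ)
repeat 2^d times:  Block(τ)

Block(λ):
    if ρ(z) > 0 and F(z) has label λ
        then (f, z) := (F(z), next(z))
        else f := skip
    fire        (one transition, labelled λ)
```

The conditional is a circuit and is evaluated by straight-line code. To construct the routine, we make a detour with four driver transitions labelled $\tau,\tau,\sigma,\tau$. We apply $d$ nested doublings to the second and to the fourth. We then expand the remaining driver transitions into straight-line code. All this takes polynomially many steps of polynomial size.

Next, add a thread $q_j$ for each thread $j$ of $Q$. Hand over to $q_j$ the *fire* transitions whose $f$ belongs to $j$. By Lemma 2(1), add the shared state of $Q$ and give $q_j$ the local states of $j$. A *fire* transition now executes $f$ if $f$ is enabled and has label $\lambda$. Otherwise it leaves the copy of $Q$ unchanged, and we call it *faulty*. Let $M$ be the resulting program and $X$ its set of faulty transitions.

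Every transition of $M\setminus X$ either executes a transition of $Q$ with the same label, or is silent and leaves $Q$ unchanged. Lemmas 2(2) and 1 therefore prove $M\setminus X\preceq Q$. It remains to supply the invariant $J$ for Theorem 1.

*The loop counters.* Consider one loop. Let $b_1,\dots,b_d$ be its bits, from innermost to outermost. Name its shared positions $p_k,q_k$ for $0\le k\le d$, so that the doubling with $b_k$ replaced $p_k\to q_k$ by $p_{k-1}\to q_{k-1}$. Define the number of remaining iterations by

$$N=\sum_{j>k}b_j2^{j-1}\ \text{ at }q_k,\qquad N=2^k+\sum_{j>k}b_j2^{j-1}\ \text{ at }p_k.$$

Each of the three transitions of $b_k$ preserves $N$. The block from $p_0$ to $q_0$ decreases it by one. The loop starts with $N=2^d$ and ends with $N=0$.

*The invariant.* Call $z$ *waiting* if $\rho(z)>0$ and $F(z)$ is visible. The *cut points* are the positions $p_k,q_k$ and the positions outside all routines. At each cut point, $J$ says that $I(z)$ holds and that $x,y$ are the actual configurations of the copies of $P$ and $Q$. In addition, it says:

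- outside the routines, $\rho(z)=0$;
- in a first loop, $a=\sigma$, and $\rho(z)\le N$ or $z$ is waiting;
- in a second loop, $a=\tau$ and $\rho(z)\le N$.

The end of a second loop is a position outside the routines. There $N=0$, and the two descriptions agree by C2.

Every other position lies in straight-line code. There $J$ says that running the code to the next cut point takes no faulty transition and establishes $J$. Composing the circuits of the individual transitions gives a polynomial-size circuit for this condition.

By C1, $J$ holds initially. The transitions of the loop counters preserve it. At positions other than cut points, the conditions of Theorem 1 hold by the definition of $J$. Three cases remain.

- *A transition $e$ of $P$ and the assignment after it.* By C2, $I(\mathit{in}_e(z))$ holds. We enter the first loop with $a=\sigma$ and $\rho<2^d=N$.
- *A block in a loop.* If $\rho(z)=0$ or $z$ is waiting, the block silently fires $\mathit{skip}$. By C3, waiting is impossible in the second loop, where $a=\tau$. Otherwise $F(z)$ is silent and $\rho(z)\le N$. By C3 the move is enabled, preserves $I$ and decreases $\rho$, and it leaves $a$ unchanged. In each case $J$ holds with $N-1$.
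- *The middle block.* Here $N=0$, so $\rho(z)=0$ or $z$ is waiting. In the first case, C2 gives $\sigma=a=\tau$, and firing $\mathit{skip}$ is not faulty. In the second, C3 shows that $F(z)$ is enabled, has label $a=\sigma$ and preserves $I$. In both cases we enter the second loop with $a=\tau$ and $\rho<2^d$.

These arguments give EF proofs in polynomial time. A case distinction identifies each transition with its circuit. Following the assignments gate by gate identifies each piece of straight-line code with the circuit it evaluates. The rest consists of instances of C2 and C3 and binary arithmetic on $N$. No loop is unrolled. Theorem 1 now proves $M\preceq M\setminus X$. ∎

*Proof of part 2.* Let the proof have size $S$ and programs $P=P_0,\dots,P_t=Q$. For each instance of Condition 2 in Definition 2, fix a shortest response. It has fewer than $2S$ transitions.

The certificate stores a configuration $x_j$ of each $P_j$, with $x=x_0$ and $y=x_t$. For $j\ge1$ it also stores a queue $w_j$, which is a possibly empty suffix of a fixed response in $P_j$. There are polynomially many such suffixes. Initially the configurations are initial and the queues are empty. The invariant says:

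1. each $w_j$ can be executed from $x_j$, with result $x_j^+$;
2. all relations of step $j$ hold between $x_{j-1}$ and $x_j^+$;
3. the queues together contain no visible label if $a=\tau$, and exactly one, namely $a$, otherwise.

The rank is $(|w_1|,\dots,|w_t|)$, written with a fixed number of bits per entry and the most significant entry first.

At rank 0, a transition of $P$ loads its response into $w_1$. At positive rank, take the largest $j$ with $w_j$ nonempty, remove its first transition $e$, and execute $e$ in $x_j$. If $j=t$, the move is $e$. Otherwise the move is $\mathit{skip}$, and the response to $e$ is loaded into the empty queue $w_{j+1}$.

This decreases the rank, preserves item 3 and leaves $x_j^+$ unchanged. When a queue is loaded, Conditions 2.a and 2.b give item 2 for it. Hence C1–C3 hold.

For the EF proofs, first distinguish the value of $j$. Each conjunct of items 1 and 2, together with the update, then involves boundedly many queues and component states. Each of these has polynomially many values, so all cases can be enumerated. Item 3 is handled by distinguishing the queue that holds the visible label. The decrease in rank is a comparison of binary numbers. ∎

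Every weak simulation is a step with a single component. Theorem 2 therefore shows that width two is complete for $\preceq$, and that larger components save at most a polynomial amount.

### 4.4 Other Approaches to State Explosion

An *automorphism* of $P$ permutes its shared states and its threads, with bijections between their local states, and preserves transitions and labels.

**Corollary 1.** *A safety proof of width at most two for $P$ can be computed in polynomial time from any of the following:*

1. *a circuit that is an inductive invariant disabling $\mathit{err}$, with resolution, DRAT or EF proofs of this fact;*
2. *an OBDD that is such an invariant, over an encoding with separate bits for the shared state and for each thread;*
3. *a list $R$ of configurations that contains the initial one and disables $\mathit{err}$, together with an automorphism $\pi_{r,e}$ satisfying $\pi_{r,e}(e(r))\in R$ for each $r\in R$ and each $e$ enabled in $r$.*

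*Proof.* Item 1 follows from Theorem 1, since extended resolution simulates DRAT [12].

In item 2, each condition of Theorem 1 is an implication between two restrictions of the OBDD, or says that a restriction is false. Restriction is verified node by node, and the product construction yields a polynomial-size extended resolution proof of an implication [3]. A small circuit converts between the encodings.

For item 3, let $Q$ have one configuration and a loop for each label other than $\mathit{err}$. The history is the table of a map $\pi$, initially the identity. The invariant says that $\pi$ is an automorphism, $\pi(x)\in R$ and $a\neq\mathit{err}$. A transition $e$ replaces $\pi$ by $\pi_{\pi(x),\pi(e)}\circ\pi$. The rank is 1 while an action is owed, and the move is then the corresponding loop. EF verifies entry by entry that automorphisms compose and that $\pi(e(x))=\pi(e)(\pi(x))$. Apply Theorem 2. ∎

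## 5 Strength and Limits of Compositional Proofs

We associate a program $P_\Phi$ with each CNF formula $\Phi$. Its threads are *tokens*, with local states *fresh* and *used*. Every transition *consumes* a token, taking it from fresh to used. There is a token for each variable, one for each occurrence of a literal, and one final token.

The shared state walks through the clauses in order. At each clause it does the following.

1. For each variable that appears here for the first time, it consumes the variable's token and branches on a truth value. It then consumes the tokens of all occurrences in $\Phi$ that this value makes false, and the two branches rejoin.
2. It consumes the token of any one occurrence in the clause.

After the last clause it consumes the final token with label $\mathit{err}$. All other transitions are silent. The program has size $O(|\Phi|)$, and it can perform $\mathit{err}$ iff $\Phi$ is satisfiable. Safety proofs for $P_\Phi$ are thus refutations of $\Phi$.

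### 5.1 Propositional Strength

The system $G_1$ is the sequent calculus for quantified Boolean formulas, restricted to formulas without quantifier alternation [21]. It polynomially simulates EF. We need three facts about the bounded arithmetic theories $S^1_2\subseteq T^1_2$; see also [19] and [17, Sections 4 and 5].

- **F1** [21]. $T^1_2$ proves the soundness of EF and of $G_1$ refutations, and the least number principle for polynomial-time predicates. $G_1$ polynomially simulates every refutation system whose soundness $T^1_2$ proves.
- **F2** (local search witnessing [5]). Suppose $T^1_2$ proves $\forall U\,\varphi(U)$ for a polynomial-time $\varphi$. Then there are polynomial-time functions $\mathit{start}$, $\mathit{nb}$ and $\mathit{cost}$, and a polynomial-time predicate $D$ on strings of polynomially bounded length, all with parameter $U$, such that $S^1_2$ proves the following. If $\neg\varphi(U)$, then $D(\mathit{start})$, and for all $s$,
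$$D(s)\ \to\ D(\mathit{nb}(s))\wedge \mathit{cost}(\mathit{nb}(s))<\mathit{cost}(s).\tag{1}$$
- **F3** [7, 6]. The propositional translations of a universal polynomial-time statement provable in $S^1_2$ have EF proofs computable in polynomial time.

**Theorem 3.** *$G_1$ refutations of $\Phi$ and safety proofs for $P_\Phi$ of width at most two can be translated into each other in polynomial time. The translation into $G_1$ works for every width.*

*Proof.* By Theorem 2, we may work with certificates.

Apply F2 to the statement that no assignment $\alpha$ satisfies a formula with a $G_1$ refutation. Apply F3, and substitute the given formula $\Phi$ and its refutation. We obtain circuits with parameter $\alpha$, and EF proofs that $\Phi(\alpha)$ implies $D(\mathit{start})$ and (1).

Let $Q$ have no transitions, and use the history $(\alpha,s)$. Each choice of a truth value is recorded in $\alpha$, and the $\mathit{err}$ transition sets $s:=\mathit{start}$. The invariant says:

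- the current branch, if any, agrees with $\alpha$, and all tokens passed on the branches selected by $\alpha$ are used;
- $\alpha$ satisfies all clauses passed so far;
- either $a=\tau$, or $a=\mathit{err}$ and $\Phi(\alpha)\wedge D(s)$ holds.

The rank is 0 if $a=\tau$ and $\mathit{cost}(s)+1$ otherwise. The move is $\mathit{skip}$, with the update $s:=\mathit{nb}(s)$. C1 is immediate. C2 follows by a case distinction on transitions, since a newly chosen variable occurs in no earlier clause and a fresh token of the current clause belongs to a true literal. C3 follows from (1).

Conversely, by F1 it suffices to prove in $T^1_2$ that a satisfiable $\Phi$ admits no certificate for $P_\Phi\preceq Q$ when $Q$ has no $\mathit{err}$ transition. Suppose there is one. By soundness of EF, C1–C3 are true. From a satisfying assignment, compute a run $x_0,\dots,x_\ell$ whose last transition is $\mathit{err}$.

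Consider the pairs $(p,z)$ such that $I(z)$ holds, $x=x_p$, and $a=\mathit{err}$ if $p=\ell$. There is such a pair by C1. Choose one that minimizes $(\ell-p,\rho(z))$ lexicographically. If $\rho(z)>0$, then C3 gives a smaller pair, because $Q$ cannot discharge $\mathit{err}$. If $\rho(z)=0$, then C2 gives $p<\ell$ and a pair at position $p+1$. Both cases contradict minimality. ∎

A superpolynomial lower bound for these compositional proofs would therefore give one for EF, which is a long-standing open problem.

### 5.2 Automatic Proof Search

The strength of the calculus limits its automation.

**Corollary 2.** *Unless polynomial-size circuits break RSA, no algorithm finds a safety proof for every safe program in time polynomial in the size of its smallest safety proof of width at most two.*

*Proof.* We follow the argument of [4]. By [22], there are formulas $A(v,p)\wedge B(v,r)$ with polynomial-size EF refutations and the following property. Polynomial-size circuits that separate the $v$ for which $A(v,\cdot)$ is satisfiable from those for which $B(v,\cdot)$ is satisfiable would break RSA.

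If $B(v,\cdot)$ is satisfiable, substitution gives a short EF refutation of $A(v,\cdot)$. By Theorem 3, $P_{A(v,\cdot)}$ then has a short safety proof. If $A(v,\cdot)$ is satisfiable, it has none. Running the algorithm for polynomial time and checking its output separates the two cases. ∎

### 5.3 A Lower Bound for Width One

A proof of width one compares each thread with a single thread of the next program. It may still use any number of steps and any shared and local auxiliary variables.

**Theorem 4.** *There are programs of size polynomial in $n$ that have safety proofs of width two and polynomial size, but whose safety proofs of width one have size $2^{\Omega(n^{1/4})}$. The lower bound holds even if only shared states are counted.*

*Proof.* Let $\Phi=A(v,p)\wedge B(v,r)$, with the clauses of $A$ first, where the common variables $v$ occur only negatively in $B$. Take a safety proof $P_\Phi=P_0,\dots,P_t$ of width one, with $S$ shared states in total. Identify threads along the proof. We extract a small monotone circuit.

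Let $g^0$ be the shared state of $P_0$ reached after the clauses of $A$. Let $T(v)$ consist of the tokens that have a transition after $g^0$, excluding the occurrences of $\neg v_k$ with $v_k=1$. The construction of $P_\Phi$ gives two properties.

1. If $A(v,\cdot)$ is satisfiable, some run reaches $g^0$ without moving a thread in $T(v)$.
2. If $B(v,\cdot)$ is satisfiable, then from $g^0$, with all local states initial, the threads in $T(v)$ alone can perform $\mathit{err}$.

Call thread $i$ *ready* at $(g,\hat g)$ in step $j$ if that step relates $(g,l_i^0)$ to $(\hat g,\hat l_i^0)$. Put $\chi(v)=1$ iff there are shared states $g^j$ of $P_j$, for $1\le j\le t$, such that every thread in $T(v)$ is ready at $(g^{j-1},g^j)$ in every step $j$.

This is reachability in a layered graph with at most $S$ vertices. Each edge is either always absent or guarded by a conjunction of variables $v_k$. So $\chi$ has a monotone circuit of size $O(S^2|\Phi|)$.

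Suppose $A(v,\cdot)$ is satisfiable. Simulate the run in property 1 through all steps, and let $g^j$ be its final shared state in $P_j$. Because the width is one, the threads in $T(v)$ never move. They are therefore ready at the end, and $\chi(v)=1$.

Suppose that $\chi(v)=1$ and $B(v,\cdot)$ is satisfiable. We claim that property 2 holds in each $P_j$, starting from $g^j$. For the induction step, readiness gives the relations $\theta_i$ for $i\in T(v)$ at the start of the path. Condition 2 of Definition 2 supplies responses by the same threads and preserves these relations. It does not require the relations of any other thread to hold. Thus $P_t$ has an $\mathit{err}$ transition, a contradiction.

Now take the clique-colouring formulas [18]. Here $v$ encodes a graph on $n$ vertices, $A$ says that $p$ is a clique of size $k=\lfloor\sqrt n\rfloor$, and $B$ says that $r$ is a proper colouring with $k-1$ colours. Monotone circuits separating these two classes of graphs have size $2^{\Omega(n^{1/4})}$ [1], which gives the bound on $S$. These formulas have polynomial-size EF refutations, because composing $p$ with $r$ violates the pigeonhole principle [8]. Theorem 3 gives the short proofs of width two. ∎

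## 6 Conclusions and Future Work

For finite-state programs, stepwise rely-guarantee reasoning avoids state explosion exactly when a small global certificate exists. Components of two threads suffice for this, and components of one thread do not. The result concerns the existence and translation of proofs. We have not optimized the polynomials, and the intermediate programs are not meant to be read by people.

Three questions remain. Our proofs do not cover infinite data domains, where one would like each solver query to involve boundedly many variables. We do not know whether partial order reduction for programs with loops can be added to Corollary 1. Finally, allowing backward simulations as steps may raise the strength of the calculus above $G_1$.
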